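# Optimal Generalization Bounds for Sums and Averages via Compressibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressibility bounds state that an algorithm whose output can be described with $R$ nats has generalization error $O(\sqrt{R/n})$. The examples with which Sefidgaran and Zaidi illustrate their variable-size framework, the sample mean and gradient descent, read the data only through sums. We show that this structure allows $R$ to be replaced by $R/\log(e+n/R)$, and by nothing of smaller order. The improvement holds in expectation for the lossy rate-distortion bound of an average, in every separable normed space and for every data distribution. It also holds as a data-dependent tail bound for adaptively chosen exact sums under any variable-size code. As an application, we determine up to universal constants the worst-case generalization error of the sample mean, for every sample size, dimension and Lipschitz constant. We also show that the logarithm in dimension-based bounds is necessary in general but can be removed for averages.

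## I. Introduction and problem setup

Consider a dataset $S=(Z_1,\dots,Z_n)$ of independent draws from a distribution $\mu$ on $\mathcal Z$, and an algorithm that maps it to a hypothesis $W\in\mathcal W$. For a loss $\ell:\mathcal Z\times\mathcal W\to[0,1]$, write

$$\mathcal L(w)=\mathbb E_{Z\sim\mu}\,\ell(Z,w),\qquad \operatorname{gen}(S,w)=\mathcal L(w)-\frac1n\sum_{i=1}^n\ell(Z_i,w).$$

Many bounds on $\operatorname{gen}(S,W)$ have the form $\sqrt{R/n}$, where $R$ measures information. For Xu and Raginsky [3], $R$ is a mutual information. Sefidgaran et al. [2] use a rate-distortion function. Sefidgaran and Zaidi [1] use a rate that varies with the realized data, and recover PAC-Bayes and dimension-based bounds from it. Chaining [4] and stochastic projection [5] change what is compressed, but keep the same conversion of a rate into an error.

This paper asks how far that conversion can be improved when the algorithm is built from sums over the data. The closest earlier work concerns the reuse of a test set. There, description length gives upper bounds that charge $\log n$ nats for each accuracy query [6], [7], and Acharya and Suresh [8] remove the resulting logarithm for a single query. For averages, Aubinais et al. [9] obtain a rate $n^{-1/2}$ for membership inference, under regularity assumptions and with a distribution-dependent constant. These results do not give bounds in terms of a rate, nor do they cover real-valued sums with arbitrary distributions.

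**Contributions.** Define

$$\kappa_n(R)=\frac{R}{\log(e+n/R)},\qquad \kappa_n(0)=0.$$

- For an average in a normed space, the rate in the Lipschitz rate-distortion bound can be replaced by $\kappa_n$ of that rate, at the same distortion (Theorem 3).
- For algorithms that make adaptive sum queries, the same replacement holds in the variable-size tail bound (Theorem 2).
- Both results are optimal up to constants, and neither holds for general algorithms (Theorem 1).
- For the sample-mean example of [1], we prove matching upper and lower bounds in all parameters (Theorem 4).

Section II recalls the known bounds and gives the lower bounds. Section III contains the upper bounds and Section IV the applications. The proofs are in the appendix.

**Notations.** Logarithms are natural unless a base is shown, $\log_+=\max\{\log,0\}$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. The function $\kappa_n$ is increasing and satisfies $\kappa_n(R)\le R$.

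## II. Compressibility of sums

We first recall two explicit forms of the compressibility bound.

Suppose that $W$ is a function of a discrete random variable $T$. A *length function* is a map $R$, fixed before seeing the data, such that $\sum_\tau e^{-R(\tau)}\le1$. With probability at least $1-\delta$,

$$|\operatorname{gen}(S,W)|\le\sqrt{\frac{R(T)+\log(2/\delta)}{2n}}.\tag{1}$$

This is Occam's bound. Up to constants and an additive $\log n$ in the numerator, it is the lossless form of [1, Theorem 1].

Next suppose that $\mathcal W$ is normed and that the loss is $\mathfrak L$-Lipschitz, meaning $|\ell(z,w)-\ell(z,w')|\le\mathfrak L\|w-w'\|$ for all $z,w,w'$. Let

$$\mathfrak{RD}(\epsilon)=\inf\{I(W;\hat W):\ \mathbb E\|W-\hat W\|\le\epsilon\}.$$

Then, by [2] or [1, Theorem 5],

$$|\mathbb E\operatorname{gen}(S,W)|\le\sqrt{\frac{\mathfrak{RD}(\epsilon)}{2n}}+2\mathfrak L\epsilon.\tag{2}$$

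The framework of [1] also allows distortion to be measured by the generalization error itself. A constant $\hat W$ then makes the in-expectation bound an identity, so we study the explicit forms (1) and (2).

**Definition 1 (Additive algorithm).** An *additive algorithm* has a random seed independent of $S$ and proceeds in rounds. In round $t$, based on the seed and the earlier answers, it either stops and outputs $W$, or chooses a countable abelian group $G_t$ and measurable maps $\phi_{t,i}:\mathcal Z\to G_t$ and receives the answer

$$\sum_{i=1}^n\phi_{t,i}(Z_i).$$

It stops almost surely. Its *transcript* $T$ is the sequence of answers.

There is no limit on the number of rounds or on the precision of the summands. Histograms, linear sketches and minibatch gradient descent with rounded per-example gradients are examples.

The first theorem limits any improvement of (1) and (2).

**Theorem 1.** *Let $R\ge\log(4en)$.*

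*(i) There are a learning problem and an algorithm with at most $e^R$ outputs such that*
$$\mathbb E\operatorname{gen}(S,W)\ge c\min\{1,\sqrt{R/n}\}.$$

*(ii) There is a problem with integer vectors as data and a Lipschitz loss in which the sample mean $W$ takes at most $e^R$ values and*
$$\mathbb E\operatorname{gen}(S,W)\ge c\min\{1,\sqrt{\kappa_n(R)/n}\}.$$

Part (i) is standard, and both parts use a variant of the block-counting attack of [8]. A histogram with $k$ cells allows an error of order $\sqrt{k/n}$. The signs of its counts suffice for this and cost $k$ bits, whereas the counts themselves cost about $k\log(en/k)$ nats. The next section shows that no choice of summands avoids this extra cost.

## III. General bounds on the generalization error

### A. Tail bound

**Theorem 2.** *Consider an additive algorithm and a length function $R$ for its transcripts, which may depend on the seed. For every $\mu$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

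$$|\operatorname{gen}(S,W)|\le C\sqrt{\frac{\kappa_n(R(T))+\log(2/\delta)}{n}}.$$

The bound is data-dependent in the sense of [1], since it uses only the length of the realized transcript. When $R(T)\le n^{0.99}$, it divides the rate in (1) by a factor of order $\log n$. Theorem 1(ii), with a constant length function, shows that $\kappa_n$ cannot be reduced.

The proof uses the fact that an additive algorithm can also be run on a dataset with negative integer multiplicities. We construct such a dataset whose sums have the usual means and about twice the usual variances. A short transcript that overfits turns out to be much more likely on this dataset than on a real one. Such transcripts must therefore be rare on real data. The comparison is inspired by the Harnack inequality of Li and Yau [10], with the rate taking the place of the dimension.

### B. In-expectation bound

Theorem 2 codes the sums exactly. For a single average, the gain survives arbitrary lossy compression, which need not respect addition.

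**Theorem 3.** *Let $\mathcal W$ be a separable normed space, let $\phi:\mathcal Z\to\mathcal W$ be measurable, and let $W=\frac1n\sum_i\phi(Z_i)$. Suppose that the loss is $\mathfrak L$-Lipschitz. For every $\mu$, $\epsilon\ge0$ and $R\ge\max\{1,\mathfrak{RD}(\epsilon)\}$,*

$$|\mathbb E\operatorname{gen}(S,W)|\le C\sqrt{\frac{\kappa_n(R)}{n}}+3\mathfrak L\epsilon.$$

No density or moment assumption is needed, and $C$ does not depend on the space. Optimality follows from Theorem 1(ii) with $\epsilon=0$.

The proof writes the rate as a sum of decreasing increments, as is done for the entropy of a random walk [11]. It selects a block size at which the increment is small and compresses each block separately. The blocks then leak information in independent directions, which partly cancel. This cancellation is analogous to Stam's inequality [12] and to the gains from model averaging in [13], [14]. One step of chaining [4] removes the extra distortion.

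## IV. Applications

### A. The sample mean

Sefidgaran and Zaidi [1, Section IV-B], following [2], illustrate lossy compression with $W=\frac1n\sum_iZ_i\in\mathbb R^d$. We consider this algorithm with bounded data and loss. We use the ordinary Lipschitz condition in place of the squared-distance condition written there.

Let $\Gamma(n,d,\mathfrak L)$ be the supremum of $\mathbb E\operatorname{gen}(S,W)$ over all distributions on the Euclidean unit ball of $\mathbb R^d$ and all $\mathfrak L$-Lipschitz losses with values in $[0,1]$. Stability [15] gives $\Gamma\le2\mathfrak L/n$, and chaining over the ball gives $\Gamma\le C\sqrt{d\log(e+\mathfrak L)/n}$.

**Theorem 4.** *For all $n,d\ge1$ and $\mathfrak L>0$,*

$$\Gamma(n,d,\mathfrak L)\asymp\min\left\{1,\ \frac{\mathfrak L}{n},\ \sqrt{\frac{\kappa_n\big(d\log(1+n+\mathfrak L)\big)}{n}}\right\}.$$

For $d\le n^{0.9}$, the error goes through three regimes as $\mathfrak L$ grows.

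| Range of $\mathfrak L$ | Order of $\Gamma$ |
|---|---|
| $\mathfrak L\le\sqrt{dn}$ | $\mathfrak L/n$ |
| $\sqrt{dn}\le\mathfrak L\le n^{a}$, with $a$ fixed | $\sqrt{d/n}$ |
| $\mathfrak L\ge n$ and $d\log\mathfrak L\le n^{0.95}$ | $\sqrt{d\log\mathfrak L/(n\log n)}$ |

In the last regime, the lower bound packs a histogram with more than $d$ cells into the fine digits of $W$. It adapts the random weighing argument of Erdős and Rényi [16] so that the decoder is Lipschitz.

### B. Dimension-based bounds

Let $n\ge3$ and $D,\mathfrak L\ge1$. Suppose that $\mathfrak{RD}(\epsilon)\le D\log(1/\epsilon)$ at the scale $\epsilon=1/(\mathfrak L\sqrt n)$. Then (2) gives the dimension bound $O(\sqrt{D\log(n\mathfrak L^2)/n})$ of [2]. Substituting in Theorem 3 instead gives the following.

**Corollary 1.** *Fix $a,b>0$. If in addition $W$ is an average, $\mathfrak L\le n^a$ and $D\le n^{1-b}$, then $|\mathbb E\operatorname{gen}(S,W)|\le C_{a,b}\sqrt{D/n}$.*

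For general algorithms the logarithm is necessary, even when $D=1$. Take the sign vector $s\in\{\pm1\}^k$ from the proof of Theorem 1(i), with $k=\lfloor\log_3n\rfloor$, and output $\sum_j3^{-j}s_j\in[-\frac12,\frac12]$. Distinct outputs are at least $1/n$ apart, so the loss has an $n$-Lipschitz extension. The expected error is at least $c\sqrt{\log(n)/n}$.

### C. Optimization trajectories

Consider the iteration

$$W^{t+1}=W^t-\sum_{i\in B_t}g_t(Z_i,W^t),\qquad 0\le t<t_2,$$

where $g_t$ takes values in a fixed lattice, as a scaled and rounded gradient does. The initial point and the minibatches $B_t$ form the seed. The trajectory determines the transcript, and the time-averaged loss lies in $[0,1]$. Theorem 2 therefore applies.

**Corollary 2.** *For every length function on trajectories, with probability at least $1-\delta$,*

$$\Big|\frac1{t_2}\sum_{t=1}^{t_2}\operatorname{gen}(S,W^t)\Big|\le C\sqrt{\frac{\kappa_n\big(R(W^1,\dots,W^{t_2})\big)+\log(2/\delta)}{n}}.$$

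For comparison, apply [1, Theorem 7] to the whole trajectory of a deterministic iteration of this kind. Its rate-distortion term vanishes, and the rate that remains is $\log M$, where $M$ is the coupling coefficient defined there. Taking $\nu_S=P_S$ in that definition shows that $\log M$ is at least the negative log-probability of the realized trajectory. The latter is a length function, so Corollary 2 replaces $\log M$ by $\kappa_n(\log M)$.

## V. Conclusion and future works

For sums and averages, the rate term of the compressibility bounds can be improved by a factor of order $\sqrt{\log(e+n/R)}$, and by no more once $R\ge\log(4en)$. Our constants are large and have not been optimized.

Theorem 2 is adaptive but lossless and charges for the whole transcript. Theorem 3 is lossy but treats one average in expectation. We leave open whether they have a common generalization, and whether Theorem 3 extends to estimators defined by an equation $\sum_i\psi(Z_i,W)=0$.

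## Appendix: Proofs

We use two properties of $\kappa_n$. For $a\ge1$ and $1\le k\le n$,

$$\kappa_n(aR)\le a(1+\log a)\,\kappa_n(R),\qquad \frac k2\le\kappa_n\big(k\log(en/k)\big)\le4k.\tag{3}$$

The first follows from $\log(e+y)\le\log a+\log(e+y/a)$. For the second, put $y=n/k$. Since $1\le\log(ey)\le2\sqrt y$, we have $(ey)^{1/4}\le e+y/\log(ey)\le(ey)^2$, which gives the claim.

### A. Proof of Theorem 1

Fix $k\in[n]$. Let the $Z_i$ be uniform on $\{\pm e_1,\dots,\pm e_k\}\subset\mathbb Z^k$. Put $H=\sum_iZ_i$ and $\sigma=\sqrt{n/k}$. Define

$$\ell_0(z,h)=\tfrac12\big(1-\operatorname{clip}(\langle z,h\rangle/\sigma)\big),$$

where clip is the projection onto $[-1,1]$. By symmetry, every $h$ has population risk $1/2$. With $X_j=H_j/\sigma$,

$$\operatorname{gen}(S,H)=\frac{\sigma}{2n}\sum_{j=1}^k\min\{X_j^2,|X_j|\}.$$

We have $\mathbb EX_j^2=1$ and $\mathbb EX_j^4\le\sigma^{-2}+3\le4$. The Paley–Zygmund inequality gives $\mathbb P(X_j^2\ge1/2)\ge1/16$. Hence

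$$\mathbb E\operatorname{gen}(S,H)\ge\tfrac1{64}\sqrt{k/n}.\tag{4}$$

*Part (i).* Output $s=\operatorname{sign}(H)\in\{\pm1\}^k$ and use the loss $\frac12(1-\langle z,s\rangle)$. The error is $\|H\|_1/(2n)$, which is at least the error above. Take $k=\min\{n,\lfloor R\rfloor\}$.

*Part (ii).* Use $W=H/n$ and the Lipschitz loss $\ell_0(z,nw)$. Since $\|H\|_1\le n$, the mean takes at most $2^k\binom{n+k}{k}\le(4en/k)^k$ values. Choose the largest $k\in[n]$ with $k\log(4en/k)\le R$. If $k<n$, then $R<3(k+1)\log(en/(k+1))$, so $\kappa_n(R)\le Ck$ by (3). In either case, (4) gives the result. ∎

### B. Proof of Theorem 2

The main step is the following lemma, proved in Appendix E.

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent random elements of a countable abelian group $G$. Let $\chi:G\to\mathbb Z$ be a homomorphism such that each $\xi_i=\chi(X_i)$ is uniform on $\{\pm1\}$. Let $p$ be the law of $\sum_iX_i$. Let $q_N$ be the law of this sum after each $X_i$ is replaced, independently with probability $N^{-2}$, by*

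$$X_{i,1}+\dots+X_{i,N}-(N-1)X_{i,0},$$

*where the $X_{i,j}$ are independent copies of $X_i$.*

*Fix $b$ with $p(b)>0$ and put $\gamma=\chi(b)/n$. There are numbers $g_N\ge0$, indexed by $N\in\{64,128,256,\dots\}$, such that $\sum_Ng_N\le\log(1/p(b))$ and*

$$q_N(b)\ge p(b)\exp\Big(\frac{n\gamma^2}{128}-64g_N\Big)\qquad\text{whenever }N|\gamma|\le16.$$

*An extra query.* Condition on the seed. Attach to each $Z_i$ an independent variable $V_i$, uniform on $[0,1]$. After the algorithm outputs $W$, let it ask for $\sum_i\xi_i$, where

$$\xi_i=\begin{cases}+1&\text{if }V_i\le\frac12\big(1+\mathcal L(W)-\ell(Z_i,W)\big),\\-1&\text{otherwise.}\end{cases}$$

Write $n\bar\xi$ for the answer, $T'$ for the extended transcript and $P$ for its law. Given $S$, the $\xi_i$ are independent and $\bar\xi$ has mean $\operatorname{gen}(S,W)$.

Fix a transcript $\tau$ with $P(\tau)>0$. Along $\tau$, the queries and the output are fixed. Let $X_i$ be the tuple of values of these queries at $(Z_i,V_i)$, in the product group. By induction on the rounds,

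$$\{T'=\tau\}=\Big\{\sum_iX_i=\tau\Big\}.$$

The $X_i$ are independent, and their last coordinates are uniform signs. Thus Lemma 1 applies, with $\chi$ the last coordinate and $p(\tau)=P(\tau)$.

*Signed datasets.* Independently for each index $i$, with probability $N^{-2}$, replace $(Z_i,V_i)$ by $N$ fresh points of weight $1$ and one fresh point of weight $-(N-1)$. Run the extended algorithm, answering each query by the weighted sum. Abort if the algorithm is undefined on an answer.

Let $Q_N(\tau)$ be the probability of producing $\tau$. It equals the quantity $q_N(\tau)$ of Lemma 1. Distinct complete transcripts are disjoint events, so $\sum_\tau Q_N(\tau)\le1$.

*Three events.* Put

$$J_0=\lceil\log(n+1)\rceil,\qquad Q=\frac1{J_0}\sum_{j=1}^{J_0}Q_{2^{5+j}},\qquad \bar R=R(T)+\log\frac{3(n+1)}{\delta}.$$

Each of the following fails with probability at most $\delta/3$:

$$P(T')\ge e^{-\bar R},\qquad \frac{Q(T')}{P(T')}\le\frac3\delta,\qquad |\bar\xi-\operatorname{gen}(S,W)|\le\sqrt{\frac{2\log(6/\delta)}n}.$$

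For the first, sum over transcripts and note that the last answer takes at most $n+1$ values. The second is Markov's inequality and the third is Hoeffding's. Assume that all three hold.

For a fixed $\tau$ with last answer $n\gamma$, Hoeffding's inequality also gives $P(\tau)\le e^{-n\gamma^2/2}$. Hence $n\bar\xi^2\le2\bar R$. Let

$$J=\Big\lfloor\tfrac12\log_2\frac{n}{8\bar R}\Big\rfloor.$$

If $J<1$, then $n<32\bar R$, and so $n\bar\xi^2\le8\kappa_n(\bar R)$.

If $J\ge1$, then $J\le J_0\le\bar R$, and every $N=2^{5+j}$ with $j\in[J]$ satisfies $N|\bar\xi|\le16$. Lemma 1 and the convexity of the exponential give

$$\frac3\delta\ge\frac{Q(T')}{P(T')}\ge\frac J{J_0}\exp\Big(\frac{n\bar\xi^2}{128}-\frac{64\bar R}J\Big).$$

Here $\log(J_0/J)\le\bar R/J$ and $\log(e+n/\bar R)\le5J$. In both cases, therefore,

$$n\bar\xi^2\le C\big(\kappa_n(\bar R)+\log(3/\delta)\big).$$

Finally, $\bar R\le3\max\{R(T),\log(en),\log(3/\delta)\}$. By (3),

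$$\kappa_n(\bar R)\le7\max\{\kappa_n(R(T)),\,4,\,\log(3/\delta)\}.$$

Together with the third event, this proves the theorem. ∎

### C. Proof of Theorem 3

Put $x=R/n$. If $x>2^{-16}$ or $\mathfrak L\epsilon>\sqrt x$, the result follows from (2), so assume that neither holds. By continuity in $R$, we may fix a kernel producing $\hat W$ from $W$ with

$$I(S;\hat W)=I(W;\hat W)\le R,\qquad\mathbb E\|W-\hat W\|\le\epsilon.$$

*Step 1: choosing a block size.* For $m\in[n]$, let

$$\Delta_m=I(Z_1;\hat W,Z_{m+1},\dots,Z_n).$$

This is non-increasing in $m$. By symmetry and independence, it equals $I(Z_m;\hat W\mid Z_{m+1},\dots,Z_n)$. The chain rule gives $\sum_m\Delta_m\le R$, and so $\Delta_m\le R/m$.

Let $m_0=\lceil nx^{1/8}\rceil$. Since $R\ge1$, we have $m_0\le2nx^{1/8}$. Therefore

$$\sum_{m=m_0}^n\frac1m\ge\log\frac n{m_0}\ge\frac1{16}\log\frac1x.$$

It follows that some $m\in[m_0,n]$ satisfies

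$$m\Delta_m\le\frac{16R}{\log(1/x)},\qquad\Delta_m\le x^{7/8},\qquad N:=\lfloor n/m\rfloor\le x^{-1/8}.\tag{5}$$

*Step 2: compressing the blocks.* Partition $[n]$ into blocks $I_1,\dots,I_N$ with sizes in $[m,2m]$. Independently for each $j$, keep the points in $I_j$ and replace all the others by fresh draws from $\mu$. Let $W_j$ be the resulting average, and apply the kernel to it to obtain $\hat W_j$. Let $Y_j$ consist of $\hat W_j$ and the fresh points.

The pairs $((Z_i)_{i\in I_j},Y_j)$ are independent across $j$. Moreover,

$$I(Z_i;Y_j)=\Delta_{|I_j|}\le\Delta_m\quad(i\in I_j),\qquad I(S;Y_j)\le R.$$

Subtract from each $\hat W_j$ the contribution of the fresh points to $W_j$, and let $W'$ be the sum of the results. Then $W'$ is a function of $Y_1,\dots,Y_N$, and $W'-W=\sum_j(\hat W_j-W_j)$. Thus $\mathbb E\|W'-W\|\le N\epsilon$.

*Step 3: the error of $W'$.* Given $Y_j$, all points of block $j$ have the same conditional law. Write its density with respect to $\mu$ as $1+v_j$, and put $a_j=|I_j|/n$. Since $|\ell-\frac12|\le\frac12$,

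$$|\mathbb E\operatorname{gen}(S,W')|\le\frac12\,\mathbb E\int\Big|\sum_ja_jv_j\Big|\,d\mu.$$

For $\mu$-almost every $z$, the variables $v_j(z)$ are independent and centered. The inequality $(1+v)\log(1+v)-v\ge\frac13\min\{v^2,|v|\}$, valid for $v\ge-1$, gives

$$\mathbb E\int\min\{v_j^2,|v_j|\}\,d\mu\le3\Delta_m.$$

Split $v_j$ into $v_j\mathbf 1\{v_j\le1\}$ and $v_j\mathbf 1\{v_j>1\}$, and center both parts at each $z$. By independence and Cauchy–Schwarz, the first parts contribute at most $(3\Delta_m\sum_ja_j^2)^{1/2}$ to the expected integral. The second parts contribute at most $6\Delta_m$. Since $\sum_ja_j^2\le2m/n$, (5) yields

$$|\mathbb E\operatorname{gen}(S,W')|\le\sqrt{\frac{24x}{\log(1/x)}}+3x^{7/8}.\tag{6}$$

*Step 4: returning to $W$.* Let $Y=(\hat W,Y_1,\dots,Y_N)$. Its components are independent given $S$, so $I(S;Y)\le(N+1)R$. Put

$$\Lambda=\operatorname{gen}(S,\hat W)-\operatorname{gen}(S,W'),\qquad B=\min\{1,\mathfrak L\|\hat W-W'\|\}.$$

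Then $|\ell(z,\hat W)-\ell(z,W')|\le B$ for all $z$, and $\mathbb EB^2\le\mathbb EB\le(N+1)\mathfrak L\epsilon$.

Under the product of the laws of $S$ and $Y$, Hoeffding's lemma gives $\mathbb E\exp(\lambda\Lambda-\lambda^2B^2/(2n))\le1$ for all real $\lambda$. The Donsker–Varadhan inequality then gives, under the joint law,

$$\lambda\,\mathbb E\Lambda\le I(S;Y)+\frac{\lambda^2\,\mathbb EB^2}{2n}.$$

Optimizing over $\lambda$ and using (5) and $\mathfrak L\epsilon\le\sqrt x$, we obtain

$$|\mathbb E\Lambda|\le(N+1)\sqrt{2\mathfrak L\epsilon x}\le3x^{5/8}.\tag{7}$$

The expected errors of $W$ and $\hat W$ differ by at most $2\mathfrak L\epsilon$. Add this to (6) and (7). Every term in those two bounds is at most $C\sqrt{x/\log(e+1/x)}=C\sqrt{\kappa_n(R)/n}$. ∎

### D. Proof of Theorem 4

Put $R=d\log(1+n+\mathfrak L)$, and let $\gamma$ be the minimum in the statement.

*Upper bound.* Clearly $\Gamma\le1$. Replacing one data point moves $W$ by at most $2/n$, so exchanging a training point with a test point gives $\Gamma\le2\mathfrak L/n$.

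For $\epsilon=1/(n\mathfrak L)$, covering the ball gives $\mathfrak{RD}(\epsilon)\le d\log(1+2n\mathfrak L)\le2R$. Also $2R\ge\log(en)$, so $\kappa_n(2R)\ge1/2$ by (3). Theorem 3 and (3) now give $\Gamma\le C\sqrt{\kappa_n(R)/n}$.

*Lower bound.* Let $k=\lfloor n\gamma^2/500\rfloor$.

Suppose first that $k<d$. Use the problem of Appendix A with $k'=\min\{d,n\}\ge n\gamma^2/500$ cells. Multiply the loss $\ell_0(z,nw)$ by $\min\{1,\mathfrak L/\sqrt{nk'}\}$, which makes it $\mathfrak L$-Lipschitz. By (4), the expected error is at least $\frac1{64}\min\{\sqrt{k'/n},\mathfrak L/n\}\ge c\gamma$.

Now suppose that $k\ge d$. Put $\sigma=\sqrt{n/k}$ and $\rho=\sqrt{nk}/\mathfrak L$, so that $\rho\le500^{-1/2}<1/(8e)$. We claim that some $d\times k$ matrix $A$, with columns in the unit ball, satisfies

$$\|Au\|_2>\rho\min\{\|u\|_\infty,\sigma\}\qquad\text{for all }u\in\mathbb Z^k\text{ with }0<\|u\|_1\le2n.\tag{8}$$

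Choose the entries of $A$ independently and uniformly in $[-d^{-1/2},d^{-1/2}]$. The coordinates of $Au$ are independent and log-concave, with standard deviation $\|u\|_2/\sqrt{3d}$. A log-concave density on the line is at most the reciprocal of its standard deviation [17, Lemma 5.5]. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence

$$\mathbb P(\|Au\|_2\le t)\le(8t/\|u\|_2)^d.$$

If $u$ has $j$ nonzero entries, then $\|u\|_2\ge\max\{\|u\|_\infty,\sqrt j\}$. So $u$ violates (8) with probability at most $e^{-d\beta_j}$, where

$$\beta_j=\log\frac1{8\rho}+\log_+\frac{\sqrt j}\sigma\ \ge1.$$

There are at most $2^j\binom kj\binom{2n}j\le(e^2n/j)^{2j}$ such vectors. It is therefore enough to prove

$$d\beta_j\ge3j\log(e^2n/j)\qquad(j\in[k]),\tag{9}$$

since the total failure probability is then at most $\sum_{j\ge1}e^{-2j}<1$.

We start with $j=k$. We have $\kappa_n(R)\ge500k$, whereas (3) gives $\kappa_n(16k\log(en/k))<242k$. Thus $R\ge16k\log(en/k)$. On the other hand, $1+n+\mathfrak L\le3n/\rho$ and $n=(\sqrt k/\sigma)^2(n/k)^2$. Using $d\le k$, we get

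$$R\le2d\beta_k+4k\log(en/k).$$

Hence $d\beta_k\ge6k\log(en/k)$, which implies (9) for $j=k$.

For $j<k$, we have $\beta_k\le\beta_j+\log\sqrt{k/j}\le\beta_j\sqrt{k/j}$. The function $t\mapsto\sqrt t\log(e^2n/t)$ is increasing on $[1,n]$. Therefore

$$d\beta_j\ge3\sqrt{jk}\,\log(e^2n/k)\ge3j\log(e^2n/j).$$

This proves (9), and hence (8).

Take the data $AZ_i$, with $Z_i$ as in Appendix A, so that $W=AH/n$. For integer $h$ with $\|h\|_1\le n$, define $\ell(Az,Ah/n)=\ell_0(z,h)$. By (8), this is well defined, and

$$|\ell_0(z,h)-\ell_0(z,h')|\le\frac{\min\{\|h-h'\|_\infty,\sigma\}}\sigma\le\frac{\|A(h-h')\|_2}{\rho\sigma}=\mathfrak L\,\Big\|\frac{Ah}n-\frac{Ah'}n\Big\|_2.$$

For each $z$, extend the loss to $\mathbb R^d$ with the same Lipschitz constant by McShane's theorem, and clip it to $[0,1]$. Since $k\ge n\gamma^2/1000$, (4) gives an expected error of at least $c\gamma$. ∎

### E. Proof of Lemma 1

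We may assume $|\gamma|\le1/4$, since otherwise no $N$ qualifies. For $I\subseteq[n]$, write $X_I=\sum_{i\in I}X_i$ and let $p_I$ be its law. Let $F=\{X_{[n]}=b\}$.

Let $\tilde{\mathbb P}$ have density $\prod_i(1+\gamma\xi_i)$ with respect to $\mathbb P$. On $F$, this density equals the constant $e^{n\theta}$, where

$$\theta=\tfrac{1+\gamma}2\log(1+\gamma)+\tfrac{1-\gamma}2\log(1-\gamma)\ge\gamma^2/2.$$

The two measures therefore agree after conditioning on $F$. Write $\mathbb E_F$ for this conditional expectation.

*Step 1: a monotone code length.* Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of the $X_i$. For $r:\{\pm1\}\to(0,1]$, put $I(r)=\{i:U_i\le r(\xi_i)\}$. Let $\pi_{r,I}$ be the law of $X_I$ under $\tilde{\mathbb P}$ given $I(r)=I$. Define

$$h(r)=\mathbb E_F\big[-\log\pi_{r,I(r)}(X_{I(r)})\big]\ge0.$$

We identify numbers with constant functions. Then $h(1)=-\log\tilde{\mathbb P}(F)\le\log(1/p(b))$.

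We claim that $r\le r'$ implies $h(r)\le h(r')$. Abbreviate $I=I(r)$, $I'=I(r')$, $\pi=\pi_{r,I}$ and $\pi'=\pi_{r',I'}$, and note that $I\subseteq I'$. Condition on $I$ and on $(X_i,U_i)_{i\notin I}$. This fixes $I'$ and $X_{[n]\setminus I'}$. The sum $X_I$ then has law $\pi$, and $F$ prescribes a single value for it. Consequently,

$$\tilde{\mathbb E}\Big[\mathbf 1_F\,\frac{\pi'(X_{I'})}{\pi(X_I)}\Big]\le\tilde{\mathbb E}\,\pi'\big(b-X_{[n]\setminus I'}\big)=\tilde{\mathbb P}(F).$$

The claim follows from $\log y\le y-1$. In particular, $h$ is finite.

Under $\tilde{\mathbb P}$, given $i\in I(r)$, the density of $X_i$ relative to its original law is proportional to $(1+\gamma\xi_i)r(\xi_i)$. We need two cases.

If $r$ is a constant $u$, then $\pi_{u,I}(X_I)=p_I(X_I)\prod_{i\in I}(1+\gamma\xi_i)$, because the product is determined by $|I|$ and $\chi(X_I)$. Hence

$$\mathbb E_F\big[-\log p_{I(u)}(X_{I(u)})\big]=h(u)+un\theta.\tag{10}$$

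If $r(\xi)=v(1-\gamma\xi)$, the density is constant and $\pi_{r,I}=p_I$. Hence

$$\mathbb E_F\big[-\log p_{I(r)}(X_{I(r)})\big]=h(r).\tag{11}$$

*Step 2: choosing a small increment.* Define

$$g_N=h\Big(\frac1{16N}\Big)-h\Big(\frac1{32N}\Big)\ge0.$$

These numbers telescope to at most $h(1)$, as required.

Fix $N$ with $N|\gamma|\le16$, and put $a=N^{-2}$. Divide $[\frac1{32N},\frac1{16N}]$ into $N/64$ intervals of length $2a$. One of them, $[u,u+2a]$, satisfies $h(u+2a)-h(u)\le64g_N/N$.

Put $v=u+a$ and $r(\xi)=v(1-\gamma\xi)$. Since $v|\gamma|\le a$, we have $u\le r\le u+2a$. By monotonicity,

$$h(r)-h(u)\le64g_N/N.\tag{12}$$

*Step 3: comparing $q_N$ with $p$.* Assign the indices independently to sets $I_0,I_1,\dots,I_N,I_*$, with probabilities $a,u,\dots,u$ and $1-a-Nu\ge1/2$. Let $I_0$ be the set of replaced indices in the definition of $q_N$.

Given the assignment, group the $j$-th copies of the replaced terms with the terms in $I_j$. The modified sum then has the form

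$$Y_1+\dots+Y_N-(N-1)Y_0+Y_*,$$

with independent terms $Y_j\sim p_{I_j\cup I_0}$ for $j\in[N]$, $Y_0\sim p_{I_0}$ and $Y_*\sim p_{I_*}$.

Substitute $y_j=x_j+y_0$. The condition that the modified sum equals $b$ becomes $x_1+\dots+x_N+y_0+y_*=b$, which is the condition defining $F$. Discarding the terms in which some $p_{I_j}(x_j)$ vanishes, and averaging over the assignment, gives

$$\frac{q_N(b)}{p(b)}\ge\mathbb E_F\prod_{j=1}^N\frac{p_{I_j\cup I_0}(X_{I_j\cup I_0})}{p_{I_j}(X_{I_j})}.\tag{13}$$

Here the assignment is independent of $X=(X_1,\dots,X_n)$.

*Step 4: changing the assignment.* Given $X$, change the probability of assigning $i$ to $I_0$ to

$$r(\xi_i)-u=a-v\gamma\xi_i\ge0.$$

Keep the probabilities of $I_1,\dots,I_N$, and let $I_*$ absorb the difference. Relative entropy is at most the $\chi^2$-divergence, so the relative entropy of this change is, for each index, at most

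$$v^2\gamma^2\Big(\frac1a+\frac1{1-a-Nu}\Big)\le2(Nv)^2\gamma^2\le\frac{\gamma^2}{128}.$$

Under the new law, $(X,I_j)$ is distributed as $(X,I(u))$, and $(X,I_j\cup I_0)$ as $(X,I(r))$. Apply the Donsker–Varadhan inequality to (13), and use (10) and (11):

$$\log\frac{q_N(b)}{p(b)}\ge N\big(h(u)+un\theta-h(r)\big)-\frac{n\gamma^2}{128}.$$

By (12), $Nu\ge1/32$ and $\theta\ge\gamma^2/2$, the right-hand side is at least $n\gamma^2/128-64g_N$. ∎
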